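\documentclass[notitlepage, nofootinbib, amsmath, amssymb, aps, pra]{revtex4-2}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\openone}
\newcommand{\err}{\mathcal{E}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Counting the training states needed for regression on a quantum computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A property of a quantum state can be predicted by the expectation of an observable trained on labeled states, with a cost function that adds $1/k$ times the variance of the observable to the squared error.
In this work, we determine how many training states this method needs when nothing is assumed about the data except that the labels are bounded.
For $T$ states of dimension $d$, the smallest worst-case generalization error is of order $d/T$ if $1\leqslant k<2$.
For $k>2$ it is of order $(d/T)^{\gamma}$, where $\gamma<1$ solves $\max_\xi \sinh(\gamma\xi)/\cosh\xi=(k-1)^{-1/2}$.
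The exponent falls below the familiar value $1/2$ exactly when $k>9$.
The optimal error is attained by bounding the trainable eigenvalues.
If they are left free, the worst-case error is of order $d/T^{\gamma}$, so that about $d^{1/\gamma}$ training states are needed instead of about $d$.
Our upper and lower bounds match up to factors depending only on $k$, also at the threshold $k=2$, for all $T$ from a multiple of $d$ to $e^{d/2}$.
\end{abstract}

\maketitle

\section{Introduction}

Learning from data that are themselves quantum states is one of the main tasks of quantum machine learning (QML) \cite{biamonte,cerezo}.
In a regression problem, each state carries a real label, such as a channel parameter or an entanglement measure, and one looks for a measurement that predicts the labels of new states.

Kardashin, Balkybek, Palyulin and Antipin \cite{source} proposed to train both the eigenvectors and the eigenvalues of an observable for this purpose.
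Their cost function is a weighted sum of the squared prediction error and the variance of the observable.
It depends on one number, the ratio $k=w_{\rm ls}/w_{\rm var}$ of the two weights.
The choice $k=1$ gives Bayesian estimation \cite{personick}, while most numerical experiments of Ref.~\cite{source} use $k=10^4$.
This ratio is understood as a way of trading bias for variance.

In this work, we ask how the weight ratio affects the number of training states that one needs.
Since the cost functions for different $k$ are quadratic and agree within a constant factor, one might expect $k$ to enter only the prefactor of the generalization error.
We show that it determines the exponent.
For $T$ training states of dimension $d$, we find the following worst-case behavior:
(i) for $1\leqslant k<2$ the error is of order $d/T$, although an observable has $d^2$ parameters;
(ii) for $k>2$ the best possible error is of order $(d/T)^{\gamma_k}$, with an explicit exponent that decreases from $1$ to $0$ as $k$ grows;
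(iii) for $k>2$ the unconstrained minimizer of the cost function has the larger error $d/T^{\gamma_k}$, and a bound on the eigenvalues removes this loss.

The upper bounds rest on one observation.
The operator equation for the optimal observable is equivalent to a scalar equation for a reversible Markov chain, even when the states do not commute.
We prove a sharp estimate for the solutions of the scalar equation, and the case of equality in this estimate supplies the hardest data.

Section~\ref{sec:methods} defines the training procedures, the error and the exponent, and Section~\ref{sec:lit} discusses earlier work.
In Section~\ref{sec:theory} we study how large the optimal observable can be.
Section~\ref{sec:results} states and proves the matching bounds on the error, and Section~\ref{sec:disc} discusses their scope.
The longer derivations are given in the Appendices.

\section{Methods}
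\label{sec:methods}

We first describe the data and the cost function, and then introduce the quantities to be computed.

\subsection{Problem statement}

Let $P$ be an unknown probability distribution of pairs $z=(\rho,\alpha)$.
Here $\rho$ is a density operator on $\mathbb{C}^d$, with $d=2^n$ for $n$ qubits, and $\alpha\in[-1,1]$ is a label.
Any other bounded range of labels reduces to this one by an affine change.
The training set
\begin{equation}
\mathcal{T}=\{z_j=(\rho_j,\alpha_j)\}_{j=1}^T
\end{equation}
consists of independent samples from $P$.
To isolate the role of $T$, we assume that expectations in the training states are computed exactly, that every Hermitian operator can be represented, and that the minimization is exact.

\subsection{The cost function and two ways of training}

Fix a real number $k\geqslant1$.
The loss of an observable $H$ on $z=(\rho,\alpha)$ is
\begin{equation}
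\label{eq:loss}
\ell_z(H)=(\Tr\rho H-\alpha)^2+\frac1k\Big(\Tr\rho H^2-(\Tr\rho H)^2\Big).
\end{equation}
For integer $k$, this is the mean squared error of the average of $k$ measurement shots.
We can write $\ell_z(H)=Q_\rho(H-\alpha\Id)$ with the quadratic form
\begin{equation}
\label{eq:Q}
Q_\rho(X)=\frac1k\Tr\rho X^2+\frac{k-1}{k}(\Tr\rho X)^2,
\qquad
\frac1k\Tr\rho X^2\leqslant Q_\rho(X)\leqslant\Tr\rho X^2 .
\end{equation}

The method of Ref.~\cite{source} minimizes $\sum_j\ell_{z_j}(H)$ over the observables $H=\sum_i x_i\,U^\dagger\proj{i}U$, with real eigenvalues $x_i$ and a unitary $U$.
We call this \emph{free training} and denote the minimizer by $\hat H$.
Its block on the kernel of $\sum_j\rho_j$ does not enter the cost, and we set this block to zero.

In \emph{bounded training}, one minimizes the same cost subject to $|x_i|\leqslant\beta$, i.e., $\|H\|\leqslant\beta$ in the operator norm.
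We denote the result by $\hat H_\beta$, with ties broken by any measurable rule.

\subsection{Generalization error}

Let $R(H)=\E\,\ell_z(H)$ be the average loss on a new data point, and let $H_0$ minimize $R$ over all observables.
We call
\begin{equation}
\label{eq:excess}
\err(H)=R(H)-R(H_0)=\E\,Q_\rho(H-H_0)
\end{equation}
the generalization error of $H$; it is also known as the excess risk.
The second equality holds because $R$ is quadratic and stationary at $H_0$.

Since the method assumes nothing about the data, we consider the worst case over $P$:
\begin{equation}
\err_{\rm free}(d,T)=\sup_P\E_{\mathcal T}\,\err(\hat H),
\qquad
\err_{\rm opt}(d,T)=\inf_{\mathcal A}\sup_P\E_{\mathcal T}\,\err\big(\mathcal A(\mathcal T)\big).
\end{equation}
The infimum runs over all algorithms, possibly randomized, that receive a complete classical description of $\mathcal T$ and return an observable.
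Allowing a general measurement $\{\Pi_i\}$ with outcomes $x_i$ would not change $\err_{\rm opt}$.
Indeed, the observable $\sum_ix_i\Pi_i$ has the same expectation and no larger variance.

\subsection{The exponent}

For $0\leqslant\gamma<1$, let
\begin{equation}
\label{eq:r}
r(\gamma)=\max_{\xi\geqslant0}\frac{\sinh^2\gamma\xi}{\cosh^2\xi}.
\end{equation}
This function is continuous and strictly increasing, with $r(0)=0$ and $r(\gamma)\to1$ as $\gamma\to1$.
Hence for every $k>2$ there is a unique $\gamma_k\in(0,1)$ such that
\begin{equation}
\label{eq:gamma}
r(\gamma_k)=\frac1{k-1}.
\end{equation}
For example, $r(1/2)=\max_s s^2/(1+2s^2)^2=1/8$, so $\gamma_9=1/2$.
For large $k$ one has $1/\gamma_k\sim\sqrt k\,\max_\xi(\xi/\cosh\xi)\approx0.6627\sqrt k$.
Some values are
\begin{equation*}
\begin{array}{c|cccc}
k & 3 & 9 & 10^2 & 10^4\\ \hline
\gamma_k & 0.85 & 1/2 & 0.151 & 0.0151
\end{array}
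\end{equation*}
To treat all $k$ together, we define for $u\geqslant16$
\begin{equation}
\label{eq:B}
B_k(u)=
\begin{cases}
1, & 1\leqslant k<2,\\
\ln u/\ln\ln u, & k=2,\\
u^{(1-\gamma_k)/2}, & k>2.
\end{cases}
\end{equation}
As we will see, this is the order of the largest eigenvalue that can be forced on the optimal observable by data points of probability about $1/u$.

\section{Relation to the literature}
\label{sec:lit}

Generalization in QML has mostly been studied for bounded models.
The work \cite{caro} gives bounds of order $T^{-1/2}$ in terms of the number of trainable gates.
For two-outcome measurements and for classification, a training set of size linear in $d$ is known to suffice, again with an error of order $T^{-1/2}$ \cite{cheng,banchi,catak}.
These results presuppose a bound on the observable or on the loss.
No such bound is given when the eigenvalues are trained, and finding the right substitute for it is the main part of our work.

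Variance regularization was proposed in \cite{kreplin} for classical inputs and developed in \cite{source} for quantum data.
The latter work derives the equation for the optimal observable and suggests using it to study generalization.
It also measures the dependence of the testing error on $T$ for one task and compares it with the $T^{-1/2}$ bounds.
Subsequent papers study the effect of measuring few qubits \cite{variance} and solve the training problem over a fixed linear family of observables \cite{circuitfree}.
The works \cite{lomonaco1,lomonaco2} analyze shot noise in regression with a fixed measurement and a trained linear readout.
We are not aware of earlier matching bounds on the generalization error for the loss \eqref{eq:loss}.

In the limit $k\to\infty$, our problem becomes ordinary least squares with $d^2$ features.
It is known that, without assumptions on the features or a norm constraint, no algorithm returning a linear predictor has a vanishing worst-case excess risk \cite{shamir,mourtada}.
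It is also known that constrained least squares can be suboptimal in its dependence on the dimension \cite{vaskevicius}.
Our results describe the passage from the rate $1/T$ to this impossibility.
To our knowledge, the threshold $k=2$ and the exponent \eqref{eq:gamma} are new even for commuting states.

Several of our tools come from elsewhere.
Section~\ref{sec:stability} adapts the average-stability argument of \cite{koren,gonen}.
A symmetric kernel similar to that of Section~\ref{sec:kernel} arises for the pretty good measurement and its rotated versions, see \cite{jeronimo}.
Testing an equation against a truncated power of its solution is standard for Markov semigroups \cite{varopoulos,davies}.
A critical integrability exponent that depends on the ratio of two quadratic forms is familiar from Meyers' estimate for elliptic equations \cite{meyers}.
Finally, hiding independent bits in rarely sampled points is a classical way to prove lower bounds in learning theory \cite{ehrenfeucht}.

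\section{Theoretical arguments}
\label{sec:theory}

Here we reduce the equation for the optimal observable to a scalar one and use it to bound the eigenvalues.
We then estimate the error of bounded training and construct data for which the eigenvalues are as large as possible.

\subsection{The optimal observable and a Markov kernel}
\label{sec:kernel}

Let $\tilde\rho=\E\rho$.
Setting the derivative of $R$ to zero gives the equation found in \cite{source}, which we write as
\begin{equation}
\label{eq:opt}
\frac12(\tilde\rho H_0+H_0\tilde\rho)=\E[g(z)\rho],
\qquad
g(z)=k\alpha-(k-1)\Tr\rho H_0 .
\end{equation}
Almost every $\rho$ lives on the support of $\tilde\rho$.
By \eqref{eq:Q}, $R$ has a unique minimizer among operators on this support.
This minimizer solves \eqref{eq:opt}, so it is a global one, and we take it as $H_0$.
Note that $\hat H$ is the operator $H_0$ for the empirical distribution of the training set.

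Working on the support of $\tilde\rho$, define
\begin{equation}
M(X)=2\int_0^\infty e^{-s\tilde\rho}Xe^{-s\tilde\rho}\,ds .
\end{equation}
This is the unique solution of $\frac12(\tilde\rho M+M\tilde\rho)=X$.
We have $M(\rho)\geqslant0$ and $\E M(\rho)=M(\tilde\rho)=\Id$.
Thus the operators $M(\rho)$ form a measurement whose outcomes are data points.
Its statistics are described by the kernel
\begin{equation}
K(z,z')=\Tr\rho M(\rho'),\qquad (Kf)(z)=\int K(z,z')f(z')\,P(dz').
\end{equation}
The kernel is bounded, non-negative and symmetric, and $K1=1$.
Hence $K$ is a reversible Markov operator, and it does not increase the norm of $L^p(P)$ for any $1\leqslant p\leqslant\infty$.

For a bounded real function $f$, put $H[f]=M(\E[f\rho])=\E[fM(\rho)]$.
Then $\Tr\rho H[f]=(Kf)(z)$, and
\begin{equation}
\label{eq:Hf}
\|H[f]\|\leqslant\|f\|_\infty,
\qquad
\Tr\tilde\rho H[f]^2=\Tr\big(H[f]\,\E[f\rho]\big)=\E[fKf]\leqslant\E f^2 .
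\end{equation}
In particular $\E[fKf]\geqslant0$, so $0\leqslant K\leqslant1$ as an operator on $L^2(P)$.
Equation \eqref{eq:opt} now reads
\begin{equation}
\label{eq:scalar}
H_0=H[g],\qquad g+(k-1)Kg=k\alpha .
\end{equation}

\subsection{Upper bound on the eigenvalues}

For $k<2$, Eq.~\eqref{eq:scalar} gives $\|g\|_\infty\leqslant k+(k-1)\|g\|_\infty$, and therefore
\begin{equation}
\label{eq:subcrit}
\|H_0\|\leqslant\|g\|_\infty\leqslant\frac{k}{2-k}.
\end{equation}
For $k\geqslant2$ there is no uniform bound, but large values of $g$ are rare.
In Appendix~\ref{app:tail} we prove the following.
\emph{For every $k\geqslant1$ there is a constant $A_k\geqslant1$ such that, with $\beta_k(u)=A_kB_k(u)$,}
\begin{equation}
\label{eq:tail}
\E\big[g^2\,\mathbf 1\{|g|>\beta_k(u)\}\big]\leqslant\frac{\beta_k(u)^2}{u}
\end{equation}
\emph{for all dimensions, all distributions $P$ and all $u\geqslant16$.}

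We will use two consequences.
First, \eqref{eq:tail} forces $|g(z)|\leqslant\beta_k(u)$ at every point $z$ of probability at least $1/u$.
Applied to the empirical distribution, this gives
\begin{equation}
\label{eq:freenorm}
\|\hat H\|\leqslant\beta_k(T)
\end{equation}
for every training set of size $T\geqslant16$.

Second, the observable $H[g\mathbf 1\{|g|\leqslant\beta_k(u)\}]$ has norm at most $\beta_k(u)$.
By \eqref{eq:Q}, \eqref{eq:excess} and \eqref{eq:Hf}, its error is at most the left-hand side of \eqref{eq:tail}.
Hence
\begin{equation}
\label{eq:approx}
\min_{\|H\|\leqslant\beta_k(u)}\err(H)\leqslant\frac{\beta_k(u)^2}{u}.
\end{equation}

\subsection{Stability of bounded training}
\label{sec:stability}

Next we show that, for every $P$ and every $\beta>0$,
\begin{equation}
\label{eq:stab}
\E_{\mathcal T}\,\err(\hat H_\beta)\leqslant\min_{\|H\|\leqslant\beta}\err(H)+\frac{4k(\beta+1)^2d}{T+1}.
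\end{equation}
Draw $T+1$ independent points.
Let $H$ be the result of bounded training on all of them, and $H^{(j)}$ the result with $z_j$ removed.
Put $D_j=H^{(j)}-H$ and $\delta_j=\ell_{z_j}(H^{(j)})-\ell_{z_j}(H)$.
Then
\begin{equation}
\label{eq:stab1}
\sum_iQ_{\rho_i}(D_j)\leqslant\sum_i\big(\ell_{z_i}(H^{(j)})-\ell_{z_i}(H)\big)\leqslant\delta_j .
\end{equation}
The first inequality holds because $H$ minimizes a quadratic function over a convex set.
The second holds because $H^{(j)}$ minimizes the sum over $i\ne j$.

Let $S=\sum_i\rho_i$ and $\tau_j=\Tr S^{-1}\rho_j$, with the inverse taken on the support.
Then $\rho_j\leqslant\tau_jS$ and $\sum_j\tau_j\leqslant d$.
This is where $d$ appears in place of the number of parameters $d^2$.
From \eqref{eq:Q} and \eqref{eq:stab1},
\begin{equation*}
Q_{\rho_j}(D_j)\leqslant\Tr\rho_jD_j^2\leqslant\tau_j\Tr SD_j^2\leqslant k\tau_j\delta_j .
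\end{equation*}
Since $\sqrt{Q_\rho}$ is a seminorm and both losses in $\delta_j$ are at most $(\beta+1)^2$, we also have $\delta_j\leqslant2(\beta+1)\sqrt{Q_{\rho_j}(D_j)}$.
Combining the two bounds gives $\delta_j\leqslant4k(\beta+1)^2\tau_j$.

It remains to average over $j$ and over the sample.
The mean of $\ell_{z_j}(H^{(j)})$ equals $\E_{\mathcal T}R(\hat H_\beta)$, because $z_j$ is independent of $H^{(j)}$.
The mean of $\frac1{T+1}\sum_j\ell_{z_j}(H)$ is at most the minimum of $R$ over the ball.
This proves \eqref{eq:stab}.

\subsection{A ladder of states}
\label{sec:ladder}

Fix an integer $J\geqslant0$ and a number $0<\eta\leqslant1/3$, and put $q=\eta/(1+\eta)$.
We use basis vectors $|0\rangle,\dots,|J\rangle$ and some further basis vectors $|t\rangle$, which we call top vectors.
A \emph{ladder} is a distribution on three kinds of data points:
\begin{itemize}
\item \emph{Rungs.} Rung $0$ is the state $\proj0$. For $1\leqslant j\leqslant J$, rung $j$ is the state $(1-q)\proj{j-1}+q\proj j$. Rung $j$ has label $(-1)^j$ and probability $\pi_j>0$.
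\item \emph{Caps.} A cap is a state $\frac12\proj J+\frac12\sigma$ with label $(-1)^{J+1}$, where $\sigma$ is a diagonal state on the top vectors. Different caps use disjoint sets of top vectors. Each cap has positive probability, and the total is $\pi_{J+1}>0$.
\item \emph{Pins.} The pin of a top vector $|t\rangle$ is the state $\proj t$ with label $0$. Its probability is arbitrary and may be zero.
\end{itemize}
We call a ladder \emph{steep} if
\begin{equation}
\label{eq:steep}
\pi_j\leqslant\eta^2\pi_{j-1}\quad(1\leqslant j\leqslant J),
\qquad
\pi_{J+1}\leqslant\eta^2\pi_J/k .
\end{equation}

The idea is that each rung is too rare to change the eigenvalue at $|j-1\rangle$ by much.
It corrects its own prediction through the eigenvalue at $|j\rangle$, on which it has only the small weight $q$.
When the variance is penalized weakly, this correction is larger than the eigenvalue it compensates.
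The eigenvalues therefore alternate in sign and grow along the ladder.

Appendix~\ref{app:ladder} makes this precise as follows.
\emph{For every $k\geqslant1$ there is $a_k>0$ such that, for all sufficiently large $u$, one can choose $\eta$ and $J$ with}
\begin{equation}
\label{eq:budget}
10^4k\,\eta^{-2J-2}\leqslant u
\end{equation}
\emph{for which the optimal observable of every steep ladder satisfies}
\begin{equation}
\label{eq:growth}
(-1)^{J+1}\langle t|H_0|t\rangle\geqslant a_kB_k(u)
\end{equation}
\emph{at each top vector that occurs in a cap and whose pin has probability zero.}
Such ladders are short, since \eqref{eq:budget} implies $9^{J+1}\leqslant u$ and hence $J+1\leqslant\frac12\ln u$.

\section{Results}
\label{sec:results}

We can now state the main result.
\emph{For every $k\geqslant1$ there are positive constants $c_k$, $C_k$ and $u_k\geqslant16$ such that, whenever $u_kd\leqslant T\leqslant e^{d/2}$,}
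\begin{gather}
c_k\,\frac dT\,B_k(T/d)^2\leqslant\err_{\rm opt}(d,T)\leqslant C_k\,\frac dT\,B_k(T/d)^2,
\label{eq:mainopt}\\
c_k\,\frac dT\,B_k(T)^2\leqslant\err_{\rm free}(d,T)\leqslant C_k\,\frac dT\,B_k(T)^2 .
\label{eq:mainfree}
\end{gather}
\emph{Both upper bounds hold for all $T\geqslant16d$. The one in \eqref{eq:mainopt} is attained by bounded training with $\beta=\beta_k(T/d)$.}

Written out, the orders of the two errors are
\begin{equation*}
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c|c}
 & \ 1\leqslant k<2\ & k=2 & k>2\\ \hline
\err_{\rm opt} & \dfrac dT & \ \dfrac dT\Big(\dfrac{\ln(T/d)}{\ln\ln(T/d)}\Big)^2\ & \ \Big(\dfrac dT\Big)^{\gamma_k}\\
\err_{\rm free} & \dfrac dT & \dfrac dT\Big(\dfrac{\ln T}{\ln\ln T}\Big)^2 & \dfrac{d}{T^{\gamma_k}}
\end{array}
\end{equation*}
In the proofs of the lower bounds we use that $d\geqslant2\ln T\geqslant2\ln u_k$.
Thus, by increasing $u_k$, we may assume that both $T/d$ and $d$ exceed any constant depending on $k$.
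Moreover, every ladder with $u\leqslant T$ has $J+1\leqslant d/4$.

\subsection{The optimal error}

The upper bound in \eqref{eq:mainopt} follows by inserting \eqref{eq:approx} with $u=T/d$ into \eqref{eq:stab}.

For the lower bound, take $\eta$ and $J$ from Section~\ref{sec:ladder} with $u=T/d$.
Put $m=\lfloor d/4\rfloor$ and $G=a_kB_k(T/d)$.
We use two ladders without pins, placed on orthogonal subspaces, and reverse the signs of all labels in the second one.
There are $2m$ top vectors $|i,\pm\rangle$, $1\leqslant i\leqslant m$, so we need $2(J+1)+2m\leqslant d$ basis vectors in total.

For a sign vector $\epsilon\in\{\pm\}^m$, define a distribution $P_\epsilon$ as follows.
The $i$th cap of the first ladder has $\sigma=\proj{i,\epsilon_i}$, and the $i$th cap of the second has $\sigma=\proj{i,-\epsilon_i}$.
Every cap has probability $1/(4T)$.
In each ladder, we thus have $\pi_{J+1}=m/(4T)$, and we set
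\begin{equation*}
\pi_j=k\,\eta^{-2(J+1-j)}\pi_{J+1}\quad(1\leqslant j\leqslant J),
\qquad
\pi_0=\frac12-\sum_{j=1}^{J+1}\pi_j .
\end{equation*}
By \eqref{eq:budget}, $k\eta^{-2J-2}\pi_{J+1}<10^{-4}$.
Hence $\pi_0>1/4$ and both ladders are steep.

Equation \eqref{eq:opt} splits into one equation for each ladder, and each is unchanged when its probabilities are rescaled.
Therefore \eqref{eq:growth} gives
\begin{equation}
\label{eq:hidden}
\epsilon_i(-1)^{J+1}\langle i,+|H_0|i,+\rangle\geqslant G .
\end{equation}
The state $\tilde\rho$ is diagonal and has weight $1/(8T)$ on $|i,+\rangle$.
By \eqref{eq:Q} and \eqref{eq:excess}, every observable $H$ satisfies
\begin{equation}
\label{eq:sumi}
\err(H)\geqslant\frac1k\Tr\tilde\rho(H-H_0)^2\geqslant\frac1{8kT}\sum_{i=1}^m\langle i,+|H-H_0|i,+\rangle^2 .
\end{equation}

Now choose $\epsilon$ uniformly at random and fix $i$.
With probability at least $1/2$, neither of the two caps with index $i$ occurs in the training set.
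The probability of any such training set does not change when $\epsilon_i$ is flipped.
By \eqref{eq:hidden}, the flip changes $\langle i,+|H_0|i,+\rangle$ by at least $2G$.
Hence, whatever the algorithm returns, the $i$th term of the sum in \eqref{eq:sumi} has conditional mean at least $G^2$.
We conclude that
\begin{equation*}
\err_{\rm opt}(d,T)\geqslant\frac{mG^2}{16kT},
\end{equation*}
which is the lower bound in \eqref{eq:mainopt}.

The same bound holds if the data are required to be pure states.
Replace each state $(1-s)\proj a+s\proj b$ of the construction by $\sqrt{1-s}\,|a\rangle\pm\sqrt s\,|b\rangle$ with a uniformly random sign.
The loss is convex in $\rho$, so $R(H)$ does not decrease for any $H$, and it stays the same for diagonal $H$.
Since $H_0$ is diagonal, it remains optimal and \eqref{eq:sumi} remains true.
The random signs carry no information about $\epsilon$.

\subsection{The error of free training}

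By \eqref{eq:freenorm}, free training on $T$ points is an instance of bounded training with $\beta=\beta_k(T)$.
The upper bound in \eqref{eq:mainfree} therefore follows from \eqref{eq:stab} and \eqref{eq:approx} with $u=T$.

For the lower bound, take $\eta$ and $J$ from Section~\ref{sec:ladder} with $u=T$.
Put $m=\lfloor d/2\rfloor$ and $G=a_kB_k(T)$.
We use one ladder with $m$ top vectors.
It has a single cap, of probability $3/T$, in which $\sigma$ is maximally mixed on all top vectors.
Every pin has probability $1/(2T)$.
In Appendix~\ref{app:counts} we choose the probabilities of the rungs so that the empirical distribution is a steep ladder with probability at least $0.9$.

A given pin occurs in the training set with probability at most $1/2$.
Applying \eqref{eq:growth} to the empirical distribution, we find for each top vector
\begin{equation}
\label{eq:large}
\Pr\big\{|\langle t|\hat H|t\rangle|\geqslant G\big\}\geqslant0.4 .
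\end{equation}
In other words, one rare state imposes its large eigenvalue on all directions whose pins happen to be missing from the training set.

For the true distribution, the pins keep these entries small.
The diagonal element of \eqref{eq:opt} at $|t\rangle$ gives
\begin{equation*}
\langle t|H_0|t\rangle=\frac{3}{3+km}\,g({\rm cap}).
\end{equation*}
The cap has probability greater than $1/T$, so $|g({\rm cap})|\leqslant A_kB_k(T)$ by \eqref{eq:tail}.
Hence $|\langle t|H_0|t\rangle|\leqslant G/2$ once $m\geqslant6A_k/a_k$.
We now keep only the pins in \eqref{eq:excess} and use $Q_{\proj t}(X)\geqslant\langle t|X|t\rangle^2$.
Together with \eqref{eq:large}, this gives
\begin{equation*}
\err_{\rm free}(d,T)\geqslant0.4\cdot\frac m{2T}\cdot\frac{G^2}4=\frac{mG^2}{20T},
\end{equation*}
and the proof of \eqref{eq:mainfree} is complete.

\subsection{Equal weights and several copies}
\label{sec:copies}

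In the Bayesian case $k=1$ the constants are explicit.
Here \eqref{eq:subcrit} gives $\|H_0\|\leqslant1$ and $\|\hat H\|\leqslant1$, so \eqref{eq:stab} with $\beta=1$ yields
\begin{equation}
\label{eq:bayes}
\E_{\mathcal T}\,\err(\hat H)\leqslant\frac{16d}{T+1}
\end{equation}
for every $P$ and every $T$.

This offers a way around the slow rate, using the multi-copy observables considered in \cite{source}.
Let $k$ be an integer, and let $\bar H$ be the average of the $k$ operators that apply $H$ to one of $k$ copies.
Then $\Tr\rho^{\otimes k}(\bar H-\alpha\Id)^2$ equals the loss \eqref{eq:loss}.
Applying \eqref{eq:bayes} to the states $\rho^{\otimes k}$, we see that training a $k$-copy observable with equal weights achieves a mean squared error of at most
\begin{equation*}
R(H_0)+\frac{16d^k}{T+1}.
\end{equation*}
Each prediction consumes the same $k$ copies as before.
The exponent $\gamma_k$ is thus a cost of predicting by a plain average of single-copy outcomes.

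\section{Discussion}
\label{sec:disc}

We have determined the worst-case generalization error of variance-regularized regression on quantum states, both for the best possible algorithm and for the unconstrained minimizer of the cost function.
For $k<2$ the two have the same order, $d/T$.
For $k>2$, within the range of our bounds, a small error $\varepsilon$ requires about $d/\varepsilon^{1/\gamma_k}$ training states with bounded eigenvalues and about $(d/\varepsilon)^{1/\gamma_k}$ with free ones.

The value $k=9$ marks a second change.
Beyond it, free training needs more than $d^2$ states in the worst case, and at $k=10^4$ it needs about $d^{66}$.
Also, taking $d$ of order $\ln T$ in \eqref{eq:mainopt} shows that for $k>9$ no algorithm returning an observable obeys a distribution-free bound ${\rm poly}(d)/\sqrt T$.
The loss in the dimension is easy to avoid.
The eigenvalues are explicit parameters of the model, and it is enough to confine them to an interval.

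These are worst-case statements, and they do not conflict with the fast decay of the testing error observed in \cite{source} for random two-qubit states.
We have not tracked how the constants depend on $k$.
For $T>e^{d/2}$, which is doubly exponential in the number of qubits, we prove only the upper bounds.
Our lower bound for free training uses mixed states, and we do not know whether pure states suffice for it.

Two further questions seem natural.
The lower bound in \eqref{eq:mainopt} applies a fortiori when only finitely many copies of each training state are available, whereas the upper bounds assume exact expectations.
It would be useful to know how many copies preserve them.
One may also ask whether a non-linear processing of $k$ single-copy outcomes can reach an error of order $d/T$, combining the dependence on $d$ in \eqref{eq:bayes} with the benchmark of Section~\ref{sec:copies}.

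\appendix

\section{Derivation of the tail bound}
\label{app:tail}

Here we prove \eqref{eq:tail}.
For $k<2$ it follows from \eqref{eq:subcrit} with $A_k=k/(2-k)$, so let $k\geqslant2$.
The function $g$ is bounded by its definition \eqref{eq:opt}, so all averages below are finite.

\subsection{A two-point inequality}

Let $(z,z')$ have the joint distribution $K(z,z')P(dz)P(dz')$.
It is symmetric, both marginals are $P$, and $\E[f(z')\,|\,z]=(Kf)(z)$.
A prime on a function will mean that it is evaluated at $z'$.

Fix $0<\gamma<1$ and $b>0$, and put $r=r(\gamma)$ and $p=2/(1-\gamma)>2$.
Define
\begin{equation*}
w=\min(|g|,b)^{p/2-1},\qquad f=wg,\qquad\psi=w^2g,
\end{equation*}
\begin{equation}
\Phi=\frac12(\psi g'+\psi'g)-(1+r)ff'+\frac r2(f^2+f'^2).
\end{equation}
We claim that $\Phi\geqslant0$ everywhere.

This is clear if $gg'=0$.
Otherwise, let $v=\ln(w/w')$ and $y=\ln|f/f'|$.
Then
\begin{equation}
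\label{eq:Phi}
\Phi=ff'(\cosh v-1-r)+r|ff'|\cosh y .
\end{equation}
By symmetry we may assume $s=\ln|g/g'|\geqslant0$.
Then $0\leqslant v\leqslant(p/2-1)s$ and $y=s+v$, which gives $0\leqslant v\leqslant(1-2/p)y=\gamma y$.
The definition \eqref{eq:r}, applied at $\xi=y/2$, states that $\cosh\gamma y-1\leqslant r(\cosh y+1)$.
Therefore
\begin{equation*}
-r\cosh y\leqslant-r\leqslant\cosh v-1-r\leqslant r\cosh y,
\end{equation*}
and \eqref{eq:Phi} is non-negative for either sign of $ff'$.

Averaging the definition of $\Phi$ gives $\E\Phi=\E[\psi Kg]-(1+r)\E[fKf]+r\E f^2$.
We multiply \eqref{eq:scalar} by $\psi$, average, and use $\psi g=f^2$ and $|\psi\alpha|\leqslant|g|^{p-1}$.
The result is
\begin{equation}
\label{eq:energy}
\big(1-(k-1)r\big)\E f^2+(k-1)\Big(\E\Phi+(1+r)\E[fKf]\Big)=k\,\E[\psi\alpha]\leqslant k\,\E|g|^{p-1}.
\end{equation}
Both $\E\Phi$ and $\E[fKf]$ are non-negative.
Taking $b\geqslant\|g\|_\infty$, so that $f^2=|g|^p$, and using $\E|g|^{p-1}\leqslant\|g\|_p^{p-1}$, we obtain
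\begin{equation}
\label{eq:moment}
\|g\|_p\leqslant\frac{k}{1-(k-1)\,r(1-2/p)}
\end{equation}
for every $p>2$ for which the denominator is positive.

\subsection{The case $k=2$}

With $\gamma=1-2/p$, we have $\sinh\gamma\xi\leqslant e^{-2\xi/p}\sinh\xi$ and $\tanh\xi\leqslant1-e^{-2\xi}\leqslant\exp(-e^{-2\xi})$ for $\xi\geqslant0$.
The minimum of $2\xi/p+e^{-2\xi}$ is $(1+\ln p)/p$.
Hence
\begin{equation*}
r(\gamma)\leqslant e^{-2(\ln p)/p}\leqslant1-\frac{\ln p}p,
\end{equation*}
where we used $e^{-s}\leqslant1-s/2$ for $0\leqslant s\leqslant1$.
By \eqref{eq:moment}, $\|g\|_p\leqslant2p/\ln p$.

Now take $p=\ln u>2$ and $\beta=2ep/\ln p$.
Then
\begin{equation*}
\E\big[g^2\mathbf 1\{|g|>\beta\}\big]\leqslant\beta^{2-p}\|g\|_p^p\leqslant\beta^2e^{-p}=\beta^2/u,
\end{equation*}
which is \eqref{eq:tail} with $A_2=2e$.

\subsection{The case $k>2$}

Take $\gamma=\gamma_k$, so that $r=1/(k-1)<1$ and the first term of \eqref{eq:energy} vanishes.
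Choose $p_1$ with $\max(2,p-1)<p_1<p$.
Since $r(\cdot)$ is strictly increasing, \eqref{eq:moment} applies to $p_1$ and bounds the right-hand side of \eqref{eq:energy}.
Thus there is a constant $C$, depending only on $k$, such that for all $b>0$
\begin{equation}
\label{eq:two}
\E\Phi\leqslant C,\qquad\E(Kf)^2\leqslant\E[fKf]\leqslant C .
\end{equation}
Here we also used $0\leqslant K\leqslant1$.

Let $\Lambda=12/r$ and $\Omega=\{z:|g(z)|\geqslant\Lambda b\}$.
We show that
\begin{equation}
\label{eq:coercive}
\Phi\geqslant\frac r{16}(f-f')^2\qquad\text{for }z\in\Omega .
\end{equation}
If $|g'|\geqslant b$, then $w=w'$ and $\Phi=\frac r2(f-f')^2$.
If $|g'|<b$, then $w'\leqslant w$ and $|g'|\leqslant|g|/\Lambda$.
In this case each of $|\psi g'|$, $|\psi'g|$ and $|ff'|$ is at most $f^2/\Lambda$, so
\begin{equation*}
\Phi\geqslant\Big(\frac r2-\frac3\Lambda\Big)f^2=\frac r4f^2 .
\end{equation*}
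Since $|f-f'|\leqslant2|f|$, this proves \eqref{eq:coercive}.

By Jensen's inequality, $(f-Kf)^2\leqslant\E[(f-f')^2\,|\,z]$.
Combining this with \eqref{eq:two} and \eqref{eq:coercive}, we get
\begin{equation*}
\E[f^2\mathbf 1_\Omega]\leqslant2\,\E[(f-Kf)^2\mathbf 1_\Omega]+2\,\E(Kf)^2\leqslant\frac{32C}r+2C .
\end{equation*}
On $\Omega$ we have $f^2=b^{p-2}g^2$.
Writing $\beta=\Lambda b$, we find a constant $C'\geqslant1$, depending only on $k$, such that
\begin{equation*}
\E\big[g^2\mathbf 1\{|g|>\beta\}\big]\leqslant C'\beta^{2-p}\qquad\text{for all }\beta>0 .
\end{equation*}
Since $1/p=(1-\gamma_k)/2$, the choice $\beta=(C'u)^{1/p}$ gives \eqref{eq:tail} with $A_k=(C')^{1/p}$.

\section{Growth of the eigenvalues along a ladder}
\label{app:ladder}

Here we prove \eqref{eq:growth}.
We reduce the problem to a tridiagonal system and compare its solution with an explicit sequence.

\subsection{The tridiagonal system}

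All states of a ladder are diagonal, so by \eqref{eq:opt} the observable $H_0$ is diagonal too.
Its entries $h_i$ satisfy
\begin{equation}
\label{eq:diag}
\sum_zP(z)\,\langle i|\rho|i\rangle\,\big(h_i-g(z)\big)=0
\end{equation}
for every basis vector $|i\rangle$.
For $0\leqslant j\leqslant J$, write $h_j=(-1)^jf_j$.
On rung $j\geqslant1$ the function $g$ equals $(-1)^jG_j(f)$, where
\begin{equation}
\label{eq:Gj}
G_j(f)=k+\frac{k-1}{1+\eta}\,(f_{j-1}-\eta f_j).
\end{equation}

Consider a cap $c$ of probability $\pi_c$, and write $g(c)=(-1)^{J+1}G_c$.
On the pin of $|t\rangle$ we have $h_t-g=kh_t$.
Thus, for a top vector occurring in $c$, Eq.~\eqref{eq:diag} gives $h_t=\lambda_t\,g(c)$ with
\begin{equation*}
\lambda_t=\frac{\pi_c\langle t|\sigma|t\rangle}{\pi_c\langle t|\sigma|t\rangle+2kP(\text{pin of }t)}\in(0,1].
\end{equation*}
In particular, $\lambda_t=1$ if the pin has probability zero.
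Substituting these entries into the definition of $g(c)$, we obtain
\begin{equation}
\label{eq:Gc}
G_c=G_c(f)=\frac{2k+(k-1)f_J}{2+(k-1)\bar\lambda_c},
\qquad
\bar\lambda_c=\sum_t\langle t|\sigma|t\rangle\lambda_t\in(0,1].
\end{equation}

The remaining equations \eqref{eq:diag} take the form $V_j(f)+W_j(f)=0$ for $0\leqslant j\leqslant J$, where
\begin{align*}
V_0(f)&=k\pi_0(f_0-1), &
V_j(f)&=q\pi_j\big(f_j-G_j(f)\big)\quad(j\geqslant1),\\
W_J(f)&=\frac12\sum_c\pi_c\big(f_J+G_c(f)\big), &
W_j(f)&=(1-q)\pi_{j+1}\big(f_j+G_{j+1}(f)\big)\quad(j<J).
\end{align*}
Let $Z$ be the matrix of the linear part of $V+W$.
The left-hand sides of \eqref{eq:diag} form the gradient of $kR/2$, which is a strictly convex quadratic function of the entries $h_i$ on the support of $\tilde\rho$.
Eliminating variables and changing their signs preserve strict convexity, so $Z$ is symmetric and positive definite.
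It is tridiagonal, with $Z_{j,j+1}=-(k-1)q(1-q)\pi_{j+1}\leqslant0$.

These properties give a comparison principle: if $V_j(F)+W_j(F)\leqslant0$ for all $j$, then $F_j\leqslant f_j$ for all $j$.
Indeed, let $e$ be the entrywise positive part of $F-f$.
The signs of the off-diagonal entries imply $e^{\mathsf T}Ze\leqslant e^{\mathsf T}Z(F-f)\leqslant0$, and hence $e=0$.

\subsection{A sequence for comparison}

Suppose that positive numbers $F_0,\dots,F_{J+1}$ satisfy $F_0=1/2$, $\eta F_{j+1}\leqslant F_j$ for $0\leqslant j\leqslant J$, and
\begin{equation}
\label{eq:sub}
(1+\eta)^2F_j\leqslant(k-1)\big(F_{j-1}-2\eta F_j+\eta^2F_{j+1}\big)+k(1-\eta^2),
\qquad1\leqslant j\leqslant J .
\end{equation}
We check that the comparison principle applies to $F$ for every steep ladder.

Extend \eqref{eq:Gj} to $j=J+1$, and put $U_j=(1-q)\big(F_j+G_{j+1}(F)\big)$ for $0\leqslant j\leqslant J$.
Since $G_{j+1}(F)\geqslant k$ and $q\leqslant1/2$, we have $U_j\geqslant(F_j+k)/2>0$.
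Then \eqref{eq:steep} gives $W_j(F)\leqslant\eta^2\pi_jU_j$ for $j<J$.
The same holds for $j=J$, because by \eqref{eq:Gc}
\begin{equation*}
\frac12\big(F_J+G_c(F)\big)\leqslant\frac{k+1}4F_J+\frac k2\leqslant kU_J .
\end{equation*}

For $j=0$ we have $V_0(F)=-k\pi_0/2$ and $U_0\leqslant3k/2$.
As $\eta^2\leqslant1/9$, it follows that $V_0(F)+W_0(F)\leqslant0$.
For $j\geqslant1$, the identity $\eta(1-q)=q$ gives
\begin{equation*}
V_j(F)+W_j(F)\leqslant q\pi_j\big[(1+\eta)F_j-G_j(F)+\eta G_{j+1}(F)\big].
\end{equation*}
The bracket multiplied by $1+\eta$ is the left-hand side of \eqref{eq:sub} minus its right-hand side, so it is non-positive.

We conclude that $f_J\geqslant F_J$.
By \eqref{eq:Gc}, every top vector that occurs in a cap and whose pin has probability zero satisfies
\begin{equation}
\label{eq:top}
(-1)^{J+1}h_t=G_c\geqslant\frac{2k+(k-1)F_J}{k+1}.
\end{equation}
The right-hand side is always at least $1$, and it is at least $F_J/3$ when $k\geqslant2$.

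\subsection{Choice of the parameters}

For $1\leqslant k<2$, take $J=0$, $\eta=1/3$ and $F_0=F_1=1/2$.
Condition \eqref{eq:sub} is empty, \eqref{eq:budget} holds for large $u$, and \eqref{eq:top} gives \eqref{eq:growth} with $a_k=1$.

For $k=2$, take $J\geqslant1$, $\eta=1/(8J)$ and $F_j=j+1/2$.
Then $F_{j+1}\leqslant3F_j$, and \eqref{eq:sub} reduces to $4\eta F_j\leqslant1-\eta^2$.
This holds because $4\eta F_J\leqslant3/4$.
The largest $J$ allowed by \eqref{eq:budget} is asymptotic to $\ln u/(2\ln\ln u)$, and \eqref{eq:growth} follows.

For $k>2$, write $\gamma=\gamma_k$ and let $\xi>0$ attain the maximum in \eqref{eq:r}.
At this point $\tanh\xi=\gamma\coth\gamma\xi>1/\xi$, so $\xi>1$.
Take
\begin{equation*}
\eta=e^{-2\xi}<\frac13,\qquad F_j=\frac12\,\eta^{-(1-\gamma)j}.
\end{equation*}
Then $\eta F_{j+1}=\eta^\gamma F_j\leqslant F_j$, and
\begin{equation*}
(1+\eta)^2=4\eta\cosh^2\xi,
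\qquad
F_{j-1}-2\eta F_j+\eta^2F_{j+1}=4\eta\sinh^2(\gamma\xi)\,F_j .
\end{equation*}
By \eqref{eq:gamma}, $\cosh^2\xi=(k-1)\sinh^2\gamma\xi$, so \eqref{eq:sub} holds.
For the largest $J$ allowed by \eqref{eq:budget}, we have $\eta^{-2J}>\eta^4u/(10^4k)$.
Since $\eta$ depends only on $k$, the number $F_J$ is at least a constant times $u^{(1-\gamma)/2}$.
This proves \eqref{eq:growth} in the last case.

\section{Sampling a steep ladder}
\label{app:counts}

Here we choose the probabilities of the rungs used in the lower bound of \eqref{eq:mainfree}.
Recall that $10^4k\eta^{-2J-2}\leqslant T$.
Put $L=10^3k\eta^{-2}\geqslant9000$, and give rung $J-i$ the probability $\nu_i/T$, where
\begin{equation*}
\nu_i=L\eta^{-2i}(2-2^{-i}),\qquad0\leqslant i\leqslant J .
\end{equation*}
These probabilities sum to at most $\frac94L\eta^{-2J}/T<1/4$.
The pins have total probability $m/(2T)\leqslant1/4$, and the cap has probability $3/T<1/4$.
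The remaining probability is assigned to a second copy of rung $0$.
Samples of this copy can only help in \eqref{eq:steep}, so we leave them out of the counts below.

Let $N_j$ be the number of occurrences of rung $j$ in the training set, and $N_{\rm cap}$ that of the cap.
Consider the event
\begin{equation}
\label{eq:event}
1\leqslant N_{\rm cap}\leqslant750,
\qquad
|N_{J-i}-\nu_i|\leqslant L\eta^{-2i}2^{-i-2}\quad(0\leqslant i\leqslant J).
\end{equation}
The variance of $N_{J-i}$ is at most $\nu_i\leqslant2L\eta^{-2i}$.
By Markov's and Chebyshev's inequalities, \eqref{eq:event} fails with probability at most
\begin{equation*}
e^{-3}+\frac3{750}+\frac{32}L\sum_{i\geqslant0}(4\eta^2)^i<0.1 .
\end{equation*}

On the event \eqref{eq:event}, all counts are positive.
We have $N_J\geqslant3L/4$, so $N_{\rm cap}\leqslant750\leqslant\eta^2N_J/k$.
For $0\leqslant i<J$,
\begin{equation*}
N_{J-i}\leqslant L\eta^{-2i}\Big(2-\frac34\,2^{-i}\Big)\leqslant L\eta^{-2i}\Big(2-\frac58\,2^{-i}\Big)\leqslant\eta^2N_{J-i-1}.
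\end{equation*}
Hence the empirical distribution is a steep ladder with probability at least $0.9$.

\end{document}
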